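# Limits of $(\rho,B)$-vexity in Multiobjective Programming Involving $n$-Set Functions

Claude

*Autonomous unpublished manuscript*

We examine whether the duality theory of $B$-vex programming on a finite atomless separable measure space can be extended by adding a term $\rho d^2$ to the defining inequality. We show that every differentiable $n$-set function has a dense set of points at which it is not $(\rho,B)$-vex, even locally, for any $\rho>0$ and any $B>0$. For functions that are $(\rho,B)$-vex on the whole space, the usual sign condition on the parameters therefore returns exactly the $B$-vex hypothesis. The density statement is sharp in the sense of category: for each $\rho>0$ we construct a convex differentiable function that is $\rho$-convex on a dense $G_\delta$ set. We also determine all nonnegative nondecreasing functions of the distance that can take the place of $\rho d^2$.

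## 1. INTRODUCTION

Morris [13] introduced differentiability and convexity for functions of a measurable set, and Corley [5] carried these notions over to $n$-set functions. Zalmai [17] obtained sufficiency and duality theorems under generalized $\rho$-convexity, in which a term $\rho d^2$ is added to the convexity inequality as in Vial [16]. The purpose of this term is compensation: a function with $\rho>0$ offsets another with $\rho<0$. Bector *et al.* [1] treated multiobjective fractional programs. Bector and M. Singh [3] extended their results to $B$-vex [2] $n$-set functions and closed by proposing a further extension to $(\rho,B)$-vex functions. Hypotheses with a parameter $\rho$ remained in use afterwards; see, for example, [14, 18].

In the present paper we show that this extension, with the hypothesis imposed on the whole space as in [3], gives nothing beyond the $B$-vex case. All functions are assumed differentiable everywhere, and the measure space is that of [3].

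- No function is $(\rho,B)$-vex with $\rho>0$ at all points of a ball. This holds even if $\rho$ depends on the point, the inequality is required only locally, and $\rho d^2$ is replaced by any fixed positive nondecreasing function of $d$ (Section 3).
- The dense exceptional set produced by this result is residual when the derivative is continuous. In general it can be meager, even for a convex Lipschitz function (Sections 3 and 4).
- A nonnegative nondecreasing term $\omega(d)$ can be added to the $B$-vex inequality of some function if and only if $\omega$ vanishes near zero. For functions bounded below, $\omega$ must vanish at all distances that occur (Section 5).

Section 6 draws the consequences for the dual program of [3].

We know of no earlier result of this kind for set functions. Lai and Liu [11] relate a generalized class of subdifferentiable set functions, involving a parameter $\rho$, to the convex ones. The closest obstructions are those to uniformly convex functions on Banach spaces, due to Borwein *et al.* [4] and, also at a fixed distance scale, to Grelier and Raja [8]. They do not exclude strong convexity here, since the closed convex hull of the indicator functions carries the function $\int f^2$, which is strongly convex for the $L_1$ norm.

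Three devices are borrowed. Lemma 2.1(ii) is a form of the gauge property of Baire class one functions [12]. The iteration in Theorem 3.1, along which derivatives almost increase, is in the spirit of Preiss [15]. The square-root bumps of Section 4 adapt the method of Katznelson and Stromberg [9].

## 2. NOTATION, DEFINITIONS, AND PRELIMINARIES

Let $(X,A,\mu)$ be a finite atomless measure space with $\mu(X)>0$ and $L_1(X,A,\mu)$ separable. On $A^n$ put
$$d(R,S)=\Big[\sum_{i=1}^n\mu^2(R_i\Delta S_i)\Big]^{1/2}.$$
We regard $S\in A^n$ as a subset of the disjoint union $\Omega$ of $n$ copies of $X$, write $|S|$ for its measure, and identify sets that agree almost everywhere. Then
$$d(R,S)\le |R\Delta S|\le\sqrt n\,d(R,S).\tag{2.1}$$
With the distance $|R\Delta S|$, to which all balls refer, $A^n$ is a complete separable metric space without isolated points. A set is *residual* if it contains a dense $G_\delta$ set. We write $\|\cdot\|$ for the norm of $L_1=L_1(\Omega)$, $I_S$ for the indicator of $S$, and $\langle f,g\rangle=\int_\Omega fg$.

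DEFINITION 2.1. A function $F:A^n\to\mathbb R$ is *differentiable* if for every $S$ there is $DF_S\in L_1$ such that
$$F(R)=F(S)+F'(S;R)+W_F(S,R),\qquad F'(S;R)=\langle DF_S,I_R-I_S\rangle,$$
where $W_F(S,R)=o(|R\Delta S|)$ as $R\to S$.

This is [3, Definition 2.3], with the partial derivatives collected into one function. A differentiable function is continuous. Setting $h_S=(1-2I_S)DF_S$, we have
$$F'(S;R)=\int_{R\Delta S}h_S .$$

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It is *positive* if $\omega(t)>0$ for all $t>0$.

DEFINITION 2.2. Let $F$ be differentiable, let $B:A^n\times A^n\to(0,\infty)$, and let $\omega$ be a modulus. Then $F$ is *$(\omega,B)$-vex at $S$* if
$$B(R,S)[F(R)-F(S)]\ge F'(S;R)+\omega(d(R,S))\qquad\text{for all }R\in A^n.\tag{2.2}$$
It is *$(\rho,B)$-vex at $S$*, for a real number $\rho$, if (2.2) holds with last term $\rho d^2(R,S)$. When $B\equiv1$ we say *$\omega$-convex* or *$\rho$-convex*.

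The case $\rho=0$ gives the $B$-vex and convex functions of [3]. The term $(\rho,B)$-vex is not defined in [3], and Definition 2.2 is the customary combination of the two notions.

DEFINITION 2.3. A differentiable $F$ is *$\rho$-quasiconvex at $S$* if $F(R)\le F(S)$ implies $F'(S;R)\le-\rho d^2(R,S)$. It is *$\rho$-pseudoconvex at $S$* if $F(R)<F(S)$ implies $F'(S;R)<-\rho d^2(R,S)$.

Both properties follow from $(\rho,B)$-vexity at $S$. Any of these properties holds *locally* at $S$ if it holds for all $R$ in a neighborhood of $S$. It holds *on* $A^n$ if it holds at every $S$.

We shall use three classical theorems.

**(T1)** (Lyapunov; see [6].) Given $E\subset\Omega$ measurable, $f_1,\dots,f_k\in L_1$, and $\tau\in[0,1]$, there is $E_\tau\subset E$ with $\int_{E_\tau}f_j=\tau\int_Ef_j$ for all $j$.

**(T2)** (Ekeland [7].) Let $G$ be continuous and bounded below on a closed set $K\subset A^n$, and let $Z\in K$ and $\varepsilon>0$. There is $T\in K$ with $G(T)+\varepsilon|T\Delta Z|\le G(Z)$ and $G(R)\ge G(T)-\varepsilon|R\Delta T|$ for all $R\in K$.

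**(T3)** (Baire; see [10].) A pointwise limit of a sequence of continuous maps from a complete metric space into a separable metric space is continuous at each point of a residual set.

By separability and the absence of atoms, we can fix finite partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\Omega$ into cells of positive measure with the following properties. Each refines its predecessor, the largest measure of a cell tends to zero, and the operators $\Pi_N$ of averaging over the cells of $\mathcal P_N$ satisfy $\Pi_Nf\to f$ for every $f\in L_1$. Note that $\|\Pi_Nf\|\le\|\Pi_{N+1}f\|\le\|f\|$.

LEMMA 2.1. *Let $F$ be differentiable.*

(i) *The map $S\mapsto h_S\in L_1$ is continuous at each point of a residual set.*

(ii) *There are numbers $r(S,\varepsilon)>0$, for $S\in A^n$ and $\varepsilon>0$, with the following property. If $\varepsilon_j\to0$ and $|S_j\Delta S|\le r(S_j,\varepsilon_j)$ for all $j$, then $h_{S_j}\to h_S$ in $L_1$.*

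*Proof.* The maps
$$G_N(S)=(1-2I_S)\sum_{C\in\mathcal P_N}\frac{F(S\cup C)-F(S\setminus C)}{|C|}\,I_C$$
are continuous from $A^n$ into $L_1$. For fixed $S$ we have
$$F(S\cup C)-F(S\setminus C)=\int_CDF_S+o(|C|)$$
uniformly in $C$. Hence $G_N(S)-(1-2I_S)\Pi_NDF_S\to0$ uniformly, and $G_N(S)\to h_S$ in $L_1$. Now (i) follows from (T3).

For (ii), choose $N=N(S,\varepsilon)\ge1/\varepsilon$ with $\|G_N(S)-h_S\|<\varepsilon$. Then choose $r(S,\varepsilon)$ so that $\|G_N(R)-G_N(S)\|<\varepsilon$ whenever $|R\Delta S|\le r(S,\varepsilon)$. For a sequence as in (ii), the indices $N_j=N(S_j,\varepsilon_j)$ tend to infinity, and $\|h_{S_j}-G_{N_j}(S)\|<2\varepsilon_j$. Since $G_{N_j}(S)\to h_S$, the assertion follows. ∎

## 3. NONEXISTENCE THEOREMS

In this section $F$ is differentiable. For $\kappa>0$, an open set $U\subset A^n$ is called a *$\kappa$-descent region* if $\{h_S<-\kappa\}$ has positive measure for every $S\in U$.

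LEMMA 3.1. *If the closed ball of radius $s>0$ about $S$ lies in a $\kappa$-descent region, then it contains a point $R$ with $F(R)\le F(S)-\kappa s$.*

*Proof.* Suppose that $F>F(S)-\kappa s$ on the ball. Apply (T2) on the ball with $Z=S$ and $\varepsilon=\kappa$. The resulting point $T$ satisfies $\kappa|T\Delta S|\le F(S)-F(T)<\kappa s$, so it is an interior point.

Let $E=\{h_T<-\kappa\}$, and choose $E_\tau$ by (T1) for the functions $1$ and $h_T$. For small $\tau>0$,
$$F(T\Delta E_\tau)-F(T)=\tau\int_Eh_T+o(\tau)<-\kappa|E_\tau|.$$
This contradicts the choice of $T$. ∎

The next lemma produces a violation at one scale while nearly preserving lower bounds on $h_S$.

LEMMA 3.2. *Let $U$ be a $\kappa$-descent region, $S\in U$, $\varepsilon>0$, and $\omega$ a positive modulus. There are $T,R\in U$, both at distance less than $\varepsilon$ from $S$, such that*
$$F(R)<F(T),\qquad F'(T;R)>-\omega(|R\Delta T|),\qquad\|(h_S-h_T)^+\|<\varepsilon.\tag{3.1}$$

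*Proof.* The map $R\mapsto R\Delta S$ is an isometry, and composing $F$ with it replaces $h_R$ by $h_{R\Delta S}$. We may therefore assume that $S=\emptyset$. Put
$$g=h_\emptyset=DF_\emptyset,\qquad H(R)=F(R)-F(\emptyset)-\int_Rg .$$
Fix $\alpha>0$ with $4\alpha|\Omega|<\varepsilon$. Choose $r\in(0,\varepsilon)$ so that $K=\{R:|R|\le r\}$ lies in $U$ and
$$|H(R)|\le\frac{\alpha|R|}{20},\qquad\int_R|g|<\frac\varepsilon4\qquad(R\in K).\tag{3.2}$$

*Step 1: a penalized problem.* Take a cell $C$ of some $\mathcal P_{N_0}$ with $t=|C|<r/2$, and put $f=I_C/2$. For $N\ge\max(N_0,1/\alpha)$ we have $\Pi_Nf=f$. For these $N$ define
$$\Phi_N(R)=\alpha\|\Pi_NI_R-f\|.$$
Then
$$\Phi_N\le\Phi_{N+1},\qquad|\Phi_N(R)-\Phi_N(T)|\le\alpha|R\Delta T|,\qquad\alpha|R|\le\Phi_N(R)+\frac{\alpha t}2.\tag{3.3}$$

Let $Z\subset C$ contain half, in measure, of each cell of $\mathcal P_N$ lying in $C$. Then $\Phi_N(Z)=0$ and $H(Z)\le\alpha t/40$. By (T2) there is $T_N\in K$ with $(H+\Phi_N)(T_N)\le\alpha t/40$ and
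$$(H+\Phi_N)(R)\ge(H+\Phi_N)(T_N)-\frac{|R\Delta T_N|}N\qquad(R\in K).\tag{3.4}$$
From (3.2) and (3.3),
$$\Phi_N(T_N)\le\frac{\alpha t}{40}+\frac{\alpha|T_N|}{20}\le\frac{\alpha t}{20}+\frac{\Phi_N(T_N)}{20}.$$
Consequently
$$\|\Pi_NI_{T_N}-f\|\le\frac t{19},\qquad|T_N|<t.\tag{3.5}$$

*Step 2: the first-order condition.* Write $T=T_N$, and let $R\in A^n$ be arbitrary. Choose $E_\tau\subset R\Delta T$ by (T1) for the functions $1$, $h_T$, $(1-2I_T)g$, and $(1-2I_T)I_{C'}$ with $C'\in\mathcal P_N$. The set $R_\tau=T\Delta E_\tau$ lies in $K$ for small $\tau$, and
$$\Pi_NI_{R_\tau}=(1-\tau)\Pi_NI_T+\tau\Pi_NI_R .$$
Hence $\Phi_N(R_\tau)-\Phi_N(T)\le\tau[\Phi_N(R)-\Phi_N(T)]$. Substitute $R_\tau$ in (3.4), divide by $\tau$, and let $\tau\to0$. This gives
$$F'(T_N;R)\ge\int_Rg-\int_{T_N}g+\Phi_N(T_N)-\Phi_N(R)-\frac{|R\Delta T_N|}N.\tag{3.6}$$
By (3.3) and $1/N\le\alpha$, it follows that $h_{T_N}\ge(1-2I_{T_N})g-2\alpha$ almost everywhere. Therefore
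$$\|(g-h_{T_N})^+\|\le2\int_{T_N}|g|+2\alpha|\Omega|<\varepsilon.\tag{3.7}$$

*Step 3: comparison of two indices.* Put $\gamma=\omega(t/4)>0$. Choose $s\in(0,t/8)$ so that
$$\int_E|g|+\alpha s<\gamma/2\qquad\text{whenever }|E|\le s.$$
By Lemma 3.1, for each index $M$ there is $R_M\in K$ with $|R_M\Delta T_M|\le s$ and $F(R_M)\le F(T_M)-\kappa s$.

Restrict the indices to a subsequence along which the bounded sequences $F(T_N)$, $\int_{T_N}g$, and $\Phi_N(T_N)$ converge. For $M>N$, (3.3) gives $\Phi_N(R_M)\le\Phi_M(T_M)+\alpha s$. Thus (3.6) yields
$$F'(T_N;R_M)\ge\Big[\int_{T_M}g-\int_{T_N}g\Big]+\big[\Phi_N(T_N)-\Phi_M(T_M)\big]-\frac\gamma2-\frac{|\Omega|}N.$$
We can therefore fix $N$ so large that, for all $M>N$ in the subsequence,
$$F(R_M)<F(T_N),\qquad F'(T_N;R_M)>-\gamma .\tag{3.8}$$

Finally, by (3.5),
$$|T_M\Delta T_N|\ge\|\Pi_MI_{T_M}-\Pi_MI_{T_N}\|\ge\|f-\Pi_MI_{T_N}\|-\frac t{19}.$$
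As $M\to\infty$, the last norm tends to $\|f-I_{T_N}\|$. This is at least $t/2$, because $|f-I_{T_N}|=1/2$ on $C$. Since $\frac12-\frac1{19}-\frac18>\frac14$, we obtain $|R_M\Delta T_N|>t/4$ for large $M$. By (3.7) and (3.8), the sets $T=T_N$ and $R=R_M$ satisfy (3.1). ∎

THEOREM 3.1 (Nonexistence). *Let $F$ be differentiable, $\omega$ a positive modulus, and $V\subset A^n$ a nonempty open set. Then either $F$ is constant on a ball contained in $V$, or there are $S\in V$ and $R_j\to S$ such that*
$$F(R_j)<F(S),\qquad F'(S;R_j)>-\omega(d(R_j,S))\qquad\text{for all }j.\tag{3.9}$$
*In particular, there is a dense set of points at which $F$ is not locally $(\omega,B)$-vex for any $B>0$.*

*Proof.* Put $\tilde\omega(t)=\int_0^1\omega(\tau t/\sqrt n)\,d\tau$. This is a positive modulus, continuous on $(0,\infty)$, and (2.1) gives $\tilde\omega(|R\Delta S|)\le\omega(d(R,S))$. Let $\mathcal C$ be the set of points of $V$ at which $S\mapsto h_S$ is continuous. It is nonmeager by Lemma 2.1(i).

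*Case 1: $h_S\ge0$ almost everywhere for each $S\in\mathcal C$.* If some $S\in\mathcal C$ is not a local minimizer of $F$, then (3.9) holds there, since $F'(S;R)\ge0$ for all $R$.

Otherwise every value of $F$ on $\mathcal C$ is the minimum of $F$ on a member of a fixed countable base. So $F(\mathcal C)$ is countable, and $F$ is constant on a nonmeager subset of $V$. By continuity, $F$ is constant on a ball in $V$.

*Case 2: the negative part $h_{S_0}^-$ is nonzero for some $S_0\in\mathcal C$.* Put $\kappa=\|h_{S_0}^-\|/(2|\Omega|)$. On an open neighborhood $U\subset V$ of $S_0$ we have $\|h_S^-\|>\kappa|\Omega|$, so $U$ is a $\kappa$-descent region.

We construct $S_j\in U$ and $\eta_j>0$ for $j\ge0$, together with $R_j$ for $j\ge1$ satisfying
$$F(R_j)<F(S_j),\qquad F'(S_j;R_j)>-\tilde\omega(|R_j\Delta S_j|).\tag{3.10}$$
Given $S_j$, and $R_j$ if $j\ge1$, choose $\eta_j$ so small that:

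(a) the closed ball of radius $2\eta_j$ about $S_j$ lies in $U$, and $2\eta_j\le r(S_j,1/(j+1))$, with $r$ as in Lemma 2.1;

(b) if $j\ge1$, then $\eta_j\le\eta_{j-1}/2$, and every $S$ in that ball satisfies
$$F(R_j)<F(S),\qquad\int_{R_j\Delta S}h_{S_j}-2\eta_j>-\tilde\omega(|R_j\Delta S|).$$

Condition (b) can be met by (3.10) and continuity. Now apply Lemma 3.2 to $S_j$, $\eta_j$, and $\tilde\omega$, and call the resulting sets $S_{j+1}=T$ and $R_{j+1}=R$. They satisfy (3.10).

Since $\sum_{k\ge j}\eta_k\le2\eta_j$, the sequences $S_j$ and $R_j$ converge to a common limit $S$, with $|S\Delta S_j|\le2\eta_j$. By (a) and Lemma 2.1(ii), $S\in U$ and $h_{S_j}\to h_S$. The last inequality of (3.1) then gives
$$\|(h_{S_j}-h_S)^+\|\le\sum_{k\ge j}\|(h_{S_k}-h_{S_{k+1}})^+\|\le2\eta_j .$$
Together with (b), this yields $F(R_j)<F(S)$ and
$$F'(S;R_j)\ge\int_{R_j\Delta S}h_{S_j}-2\eta_j>-\omega(d(R_j,S)).$$
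Thus (3.9) holds.

For the last assertion, note that (3.9) contradicts (2.2) for every $B>0$. If $F$ is constant near $S$, then $DF_S=0$, and (2.2) fails for all $R\ne S$ near $S$. ∎

COROLLARY 3.1. *Let $F$ be differentiable.*

(i) *There is a dense set of points at which $F$ is not locally $\rho$-quasiconvex for any $\rho>0$. At these points it is not locally $(\rho,B)$-vex for any $\rho>0$ and $B>0$.*

(ii) *If $S\mapsto DF_S\in L_1$ is continuous, the set in* (i) *can be taken residual.*

(iii) *If $F$ is $\rho(S)$-pseudoconvex at every $S$, where $\rho(S)>0$, then $F$ is constant.*

*Proof.* Apply Theorem 3.1 with $\omega(t)=t^3$. For every $\rho>0$ we have $t^3<\rho t^2$ when $t$ is small, and (i) follows.

For (ii), let $O$ be the set of points near which $F$ is constant. Let $O_k$ be the set of $S$ for which some $R$ satisfies
$$d(R,S)<1/k,\qquad F(R)<F(S),\qquad F'(S;R)>-d^3(R,S).$$
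Each $O\cup O_k$ is open by continuity and dense by the theorem. Every point of $\bigcap_k(O\cup O_k)$ has the property in (i).

In (iii), alternative (3.9) is impossible, so $O$ is dense. At a point of $O$ the derivative vanishes, and pseudoconvexity makes that point a global minimizer. Thus $F$ equals its minimum on a dense set, and hence everywhere. ∎

## 4. STRONG CONVEXITY ON A RESIDUAL SET

We now show that the continuity assumption in Corollary 3.1(ii) cannot be dropped, even for convex functions. Observe that $F$ is $\omega$-convex at $S$ exactly when $W_F(S,R)\ge\omega(d(R,S))$ for all $R$.

LEMMA 4.1. *Let $(Z_k)_{k\ge1}$ be a sequence in $A^n$, and let $\theta>0$. There are a differentiable function $\Psi$ and an open set $V$ containing every $Z_k$ such that:*

(i) *$\Psi(\emptyset)=0$, $|D\Psi_S|\le1$, and $0\le W_\Psi(S,R)\le|R\Delta S|$ for all $R$ and $S$;*

(ii) *$W_\Psi(S,R)\ge|R\Delta S|/8$ whenever $S\in V$ and $|R\Delta S|\ge\theta$.*

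*Proof.* For numbers $a_k,r_k>0$ to be chosen, put
$$x_k(S)=\sqrt{r_k+|S\Delta Z_k|},\qquad\psi_k=-2a_k\sqrt{r_k}\,x_k,\qquad w_k=\frac{a_k\sqrt{r_k}}{x_k}.$$
Since $x_k^2(R)-x_k^2(S)=\langle1-2I_{Z_k},I_R-I_S\rangle$, a direct calculation gives
$$\psi_k(R)-\psi_k(S)=-w_k(S)\langle1-2I_{Z_k},I_R-I_S\rangle+w_k(S)[x_k(R)-x_k(S)]^2.\tag{4.1}$$
Moreover,
$$[x_k(R)-x_k(S)]^2\le\min\{|R\Delta S|,\ |R\Delta S|^2/r_k\}.\tag{4.2}$$

We choose the parameters inductively so that $\sigma_k=w_1+\dots+w_k$ has supremum less than $1$, starting from $\sigma_0=0$. Put $a_k=[1-\sigma_{k-1}(Z_k)]/2$. By continuity, $\sigma_{k-1}+a_k\le1-a_k/2$ on some ball about $Z_k$. We always have $w_k\le a_k$, and outside any fixed ball about $Z_k$ the function $w_k$ tends uniformly to zero as $r_k\to0$. Hence we can choose $r_k\le\theta/50$ so that $\sup\sigma_k<1$ and
$$w_k(S)\le2^{-k-3}\qquad\text{whenever }|S\Delta Z_k|\ge\theta/50.\tag{4.3}$$

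The sum $\sigma=\sum_kw_k$ is lower semicontinuous and at most $1$. Also $\sigma(Z_k)\ge\sigma_k(Z_k)=1-a_k\ge1/2$. Thus $V=\{\sigma>3/8\}$ is open and contains every $Z_k$.

By (4.1) and (4.2), the series $\Psi(S)=\sum_k[\psi_k(S)-\psi_k(\emptyset)]$ converges absolutely. Summing (4.1) gives the expansion of Definition 2.1 with
$$D\Psi_S=-\sum_kw_k(S)(1-2I_{Z_k}),\qquad W_\Psi(S,R)=\sum_kw_k(S)[x_k(R)-x_k(S)]^2 .$$
The remainder is $o(|R\Delta S|)$ by (4.2) and dominated convergence. Hence $\Psi$ is differentiable and (i) holds.

Let $S\in V$ and $t=|R\Delta S|\ge\theta$. By (4.3), the indices with $|S\Delta Z_k|<\theta/50$ contribute more than $1/4$ to $\sigma(S)$. For each of them, $x_k^2(S)\le t/25$ and $x_k^2(R)\ge49t/50$, so $[x_k(R)-x_k(S)]^2\ge t/2$. This proves (ii). ∎

THEOREM 4.1 (Sharpness). *Let $\omega$ be a modulus with $\omega(t)/t\to0$ as $t\to0$. There is a convex, Lipschitz, differentiable function on $A^n$ that is $\omega$-convex at every point of a dense $G_\delta$ set. This set can be made to contain any prescribed countable set.*

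*Proof.* Take a dense sequence $(Z_k)$ that includes the prescribed set. For $m\ge0$ put
$$\theta_m=2^{-m}|\Omega|,\qquad\beta_m=\sup_{0<t\le\theta_m}\frac{\omega(t)}t.$$
The numbers $\beta_m$ are finite and decrease to zero. Let $\Psi_m$ and $V_m$ be given by Lemma 4.1 for $\theta=\theta_m$, and define
$$F=8\sum_{m\ge1}(\beta_{m-1}-\beta_m)\Psi_m .$$
By Lemma 4.1(i) and dominated convergence, $F$ is Lipschitz, differentiable, and convex.

Let $S$ belong to the dense $G_\delta$ set $\bigcap_{m\ge1}V_m$, and let $R\ne S$. Choose $m\ge1$ with $\theta_m<|R\Delta S|\le\theta_{m-1}$. Lemma 4.1(ii) and (2.1) give
$$W_F(S,R)\ge|R\Delta S|\sum_{l\ge m}(\beta_{l-1}-\beta_l)=\beta_{m-1}|R\Delta S|\ge\omega(|R\Delta S|)\ge\omega(d(R,S)).\qquad∎$$

*Remark* 4.1. The condition $\omega(t)=o(t)$ is necessary for $\omega$-convexity at even one point, by Definition 2.1. Taking $\omega(t)=\rho t^2$ with $\rho>0$, we obtain a function that is $\rho$-convex on a residual set. On a dense meager set, the same function has no positive parameter at all.

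## 5. CHARACTERIZATION OF ADMISSIBLE MODULI

Theorem 3.1 concerns arbitrarily small distances. At distances bounded away from zero, the factor $B$ does permit an improvement that is impossible for convex functions.

THEOREM 5.1. *Let $\omega$ be a modulus.*

(i) *There exist a differentiable $F$ and $B>0$ such that $F$ is $(\omega,B)$-vex on $A^n$ if and only if $\omega(t_0)=0$ for some $t_0>0$.*

(ii) *Such an $F$ can be taken bounded below if and only if $\omega$ vanishes at the $d$-diameter $\sqrt n\,\mu(X)$ of $A^n$.*

*Proof.* (i) Necessity follows from Theorem 3.1. For sufficiency we may assume that $t_0<|\Omega|$. On the measurable functions $u$ with $|u|\le1$, define
$$p(u)=\sum_{N\ge1}2^{-N}\Big[\Big(\int_\Omega(\Pi_Nu)^2-|\Omega|+t_0\Big)^+\Big]^2 .$$
Put $u_S=2I_S-1$ and $P(S)=p(u_S)$. The integrals $\int(\Pi_Nu_S)^2$ increase to $|\Omega|$, so $0<P(S)\le t_0^2$.

Each squared bracket is a convex, continuously differentiable function of finitely many integrals of $u$. Its gradient is bounded pointwise by $4t_0$. By dominated convergence, $P$ is Lipschitz and differentiable, with $DP_S$ equal to twice the weighted sum of these gradients at $u_S$. Convexity gives $W_P\ge0$. For $v=(u_R+u_S)/2$ it also gives
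$$p(v)\ge P(S)+\tfrac12P'(S;R).$$

If $|R\Delta S|\ge t_0$, then $\int v^2=|\Omega|-|R\Delta S|\le|\Omega|-t_0$, and so $p(v)=0$. Hence $P'(S;R)\le-2P(S)$, which implies
$$W_P(S,R)\ge P(S)\qquad\text{whenever }|R\Delta S|\ge t_0.\tag{5.1}$$

Now put
$$c=t_0^2\,\omega(|\Omega|),\qquad F=-c/P,\qquad B(R,S)=P(R)/P(S).$$
Since $P$ is positive and Lipschitz, $F$ is differentiable, with $DF_S=cDP_S/P^2(S)$. Therefore
$$B(R,S)[F(R)-F(S)]-F'(S;R)=\frac{c\,W_P(S,R)}{P^2(S)}\ge0.$$
If $|R\Delta S|<t_0$, then $\omega(d(R,S))=0$, and (2.2) holds. Otherwise (5.1) shows that the expression is at least $c/t_0^2\ge\omega(d(R,S))$, and (2.2) holds again.

(ii) If $\omega$ vanishes at the diameter, a constant function will do. Conversely, suppose that $F$ is bounded below and $(\omega,B)$-vex on $A^n$, and that $\gamma=\omega(\sqrt n\,\mu(X))>0$. Write $S^c=\Omega\setminus S$. Apply (T2) on $A^n$ to
$$G(S)=\max\{F(S),F(S^c)\},\qquad\varepsilon=\frac{\gamma}{2|\Omega|},$$
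and let $T$ be the resulting point. Choose $E_\tau\subset\Omega$ by (T1) for the functions $1$, $h_T$, and $h_{T^c}$.

Let $S\in\{T,T^c\}$. If $F(S)=G(T)$, then $F(S^c)\le F(S)$, and (2.2) gives $\int_\Omega h_S\le-\gamma$. Thus
$$F(S\Delta E_\tau)\le G(T)-\gamma\tau+o(\tau).$$
If $F(S)<G(T)$, the same estimate holds by continuity. Since $(T\Delta E_\tau)^c=T^c\Delta E_\tau$, we obtain $G(T\Delta E_\tau)\le G(T)-\gamma\tau+o(\tau)$. This contradicts the bound $G(T\Delta E_\tau)\ge G(T)-\gamma\tau/2$ supplied by (T2). ∎

*Remark* 5.1. A convex differentiable function is bounded below by $F(\emptyset)-\|DF_\emptyset\|$. Part (ii) therefore applies to all convex differentiable functions. It also applies to the nonnegative ratios considered in [3, Section 6].

## 6. DUAL PROBLEM AND CONSEQUENCES FOR DUALITY

Let $Q_i$ and $Q_{ij}$, for $1\le i\le p$ and $1\le j\le m$, be differentiable. For $Y=(y_{ij})$ put $L_i=Q_i+\sum_jy_{ij}Q_{ij}$. The programs of [3] are
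$$\text{(VP)}\qquad\text{V-minimize }(Q_1(S),\dots,Q_p(S))\quad\text{subject to }Q_{ij}(S)\le0\text{ for all }i,j,$$
and
$$\text{(VD)}\qquad\text{V-maximize }(L_1(T),\dots,L_p(T))$$
subject to
$$\lambda_i>0,\qquad y_{ij}\ge0,\qquad\sum_i\lambda_iL_i'(T;R)\ge0\quad\text{for all }R\in A^n.$$

Suppose that $Q_i$ is $(\rho_i,B_i)$-vex and $Q_{ij}$ is $(\rho_{ij},B_i)$-vex on $A^n$. For $(\lambda,T,Y)$ feasible for (VD), adding the defining inequalities gives
$$\sum_i\lambda_iB_i(S,T)[L_i(S)-L_i(T)]\ge\bar\rho\,d^2(S,T),\qquad\bar\rho=\sum_i\lambda_i\Big(\rho_i+\sum_jy_{ij}\rho_{ij}\Big).$$
Thus the proof of weak duality in [3, Theorem 4.1] goes through when $\bar\rho\ge0$. This is the usual sign condition.

THEOREM 6.1. *Assume that $Q_i$ is $(\rho_i,B_i)$-vex and $Q_{ij}$ is $(\rho_{ij},B_i)$-vex on $A^n$, and let $\lambda_i>0$ and $y_{ij}\ge0$.*

(i) *If $\bar\rho\ge0$, then $\rho_i=0$ for every $i$, and $\rho_{ij}=0$ whenever $y_{ij}>0$. Thus every function that occurs in the Lagrangians $L_i$ is already $B_i$-vex.*

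(ii) *For every $\rho<0$ there are such programs, with $p=m=1$ and $B_1\equiv1$, for which weak duality fails at a dual feasible point with $\bar\rho=\rho$.*

*Proof.* By Corollary 3.1(i), all $\rho_i$ and $\rho_{ij}$ are nonpositive. If $\bar\rho\ge0$, every term of $\bar\rho$ must therefore vanish. This proves (i).

For (ii), take $Q_1(S)=\rho\sum_{k=1}^n\mu^2(S_k)$ and $Q_{11}\equiv-1$. Then
$$W_{Q_1}(S,R)=\rho\sum_{k=1}^n[\mu(R_k)-\mu(S_k)]^2\ge\rho\,d^2(R,S),$$
so $Q_1$ is $\rho$-convex. Its derivative vanishes at $\emptyset$. Hence $\lambda_1=1$, $y_{11}=0$, $T=\emptyset$ is feasible for (VD), with value $0$ and $\bar\rho=\rho$. The point $(X,\dots,X)$ is feasible for (VP) and has negative value. ∎

*Remark* 6.1. Hypotheses imposed at a single point, as in many sufficiency theorems, remain meaningful. For example, $d^2(\cdot,S)$ is $1$-convex at $S$, and Theorem 4.1 gives much larger sets of such points. Our theorems also do not cover definitions, such as those of [18], in which the distance between $R$ and $S$ is replaced by a general kernel.

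## 7. CONCLUSION

For differentiable $n$-set functions on a finite atomless separable measure space, $(\rho,B)$-vexity with $\rho>0$ cannot hold throughout any ball. With hypotheses on the whole space and the usual sign condition, the proposed $(\rho,B)$-vex extension of [3] therefore coincides with the $B$-vex case. The sign condition cannot be relaxed to any negative bound. Two weaker forms of strong convexity are attainable: it can hold at every point of a residual set, and, for $B$-vex functions unbounded below, it can hold at all distances above any prescribed positive threshold.
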